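# THE LABEL COST OF DIVERSITY IN MINIMAX CURRICULUM LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many distinct training samples minimax curriculum learning (MCL) needs. For a convex model with $d$ parameters and training sets of size $k$, the worst-case answer is $k+d$ without the diversity term and $k(d+1)$ with it. We determine the trade-off between these budgets. Already $k+d$ samples retain a universal constant fraction of the diversity, and $O(\min\{k,d\}/\varepsilon^2)$ more retain $1-1/e-\varepsilon$. Retaining $1-1/e+\varepsilon$ can require $e\varepsilon k(d+1)$ samples, and this bound is asymptotically exact. The main tool is a rounding theorem that keeps arbitrary linear equations exactly, produces a sparse vector, and nearly preserves the multilinear extension of every Lipschitz set function. We also show that one small pool serves all stages of a curriculum.

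## 1 INTRODUCTION

In curriculum learning (Bengio et al., 2009), a teacher decides which samples a student sees at each stage. MCL (Zhou & Bilmes, 2018) turns a stage into the game

$$\min_{w\in\mathbb R^d}\ \max_{A\subseteq V,\,|A|\le k}\ \sum_{i\in A}L_i(w)+\lambda F(A),\tag{1}$$

where $L_i$ is the loss on sample $i$ and the submodular function $F$ measures diversity. A central empirical claim for MCL is that it trains on few distinct labeled samples. Its analysis does not bound their number. Neither does the later theory of convex-submodular minimax problems (Adibi et al., 2022), which concerns efficient approximation. The number can far exceed $k$, because an optimal teacher alternates among several training sets.

Counting the samples needed by an informed teacher is the subject of machine teaching (Zhu, 2015). For Eq. (1), two classical arguments apply. When $\lambda=0$, the objective is the top-$k$ loss (Fan et al., 2017), and a basic solution of a linear program uses $k+d$ samples. This argument gives no control of $F$. For general $\lambda$, Carathéodory's theorem gives $d+1$ training sets, hence $k(d+1)$ samples.

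To go between these bounds, we must sparsify a fractional training set while keeping its gradient and much of its diversity. Pipage and swap rounding (Calinescu et al., 2011; Chekuri et al., 2010) preserve submodular value under a matroid constraint, with side constraints that are constant in number or loose. Chekuri et al. (2025) sparsify without losing submodular value under allocation constraints. Bansal (2019) allows arbitrary equations with slack, and obtains concentration for linear functions. We know of no earlier result that controls a submodular objective under arbitrary equations with a support this small.

### 1.1 Our Approach

Let $\rho(k,d,s)$ be the fraction of the diversity term that the best pool of $s$ samples retains in the worst case (Definition 1). We prove the following.

| Pool size $s$ | Retained fraction $\rho$ |
|---|---|
| less than $k+d$ | no guarantee, even for $\lambda=0$ |
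| $k+d$ | at least a universal positive constant |
| $k+d+O(\min\{k,d\}/\varepsilon^2)$ | at least $1-1/e-\varepsilon$ |
| $\zeta k(d+1)$, with $0<\zeta\le1$ | at most $1-(1-\zeta)/e$, with equality in the limit $k,d\to\infty$ |

Thus the label cost changes from order $k+d$ to order $kd$ at $1-1/e$. This threshold involves no computational assumption.

We round by repeatedly projecting a Gaussian vector onto a section of a box, a step that Rothvoss (2014) introduced for discrepancy minimization. Our contribution is to show that this step has little effect on nonlinear objectives, both when the equations are few and when the total mass is small.

## 2 MINIMAX CURRICULA ON SMALL POOLS

An *instance* consists of $V=[n]$ with $n\ge k$, convex differentiable losses $L_i:\mathbb R^d\to[0,\infty)$, a normalized monotone submodular $F$, and $\lambda\ge0$. We take $k,d\ge1$ and assume that Eq. (1) has a minimizer $w^*$. Write $L_A=\sum_{i\in A}L_i$. The value of a pool $S\subseteq V$ is

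$$v(S)=\inf_w\max_{A\subseteq S,\,|A|\le k}\,[L_A(w)+\lambda F(A)].$$

A *strategy* $p$ is a distribution over $k$-sets. Its diversity is $D(p)=\mathbb E_pF(A)$, and it is *optimal* if $\inf_w\mathbb E_pL_A(w)+\lambda D(p)=v(V)$. Equivalently, $p$ is supported on sets attaining the maximum at $w^*$ and satisfies $\mathbb E_p\nabla L_A(w^*)=0$. Such strategies exist by the optimality condition at $w^*$. They form a polytope whose vertices use at most $d+1$ sets.

**Definition 1.** $\rho(k,d,s)$ is the supremum of all $\rho\le1$ with the following property. For every instance and every optimal $p$, some pool with $|S|\le s$ satisfies

$$v(S)\ge v(V)-(1-\rho)\lambda D(p).$$

If no such $\rho$ exists, $\rho(k,d,s)=-\infty$.

For $c\in\mathbb R_+^n$, call a set function $\Phi$ *$c$-Lipschitz* if $|\Phi(A\cup\{i\})-\Phi(A)|\le c_i$ for all $A,i$. Its multilinear extension is $\phi(y)=\mathbb E\Phi(R)$, where $R$ contains each $i$ independently with probability $y_i$. Then $|\partial_i\phi|\le c_i$. We order the samples so that $c_1\ge\dots\ge c_n$, and put $c_{n+1}=0$. We write $\Pi_C$ for Euclidean projection onto $C$.

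> **Algorithm 1** One rounding step
>
> **input:** $y\in[0,1]^n$, an $m\times n$ matrix $M$, and widths $b_i>0$ for $i\in U:=\{i:0<y_i<1\}$
>
> 1. $\delta_i\leftarrow\min\{y_i,1-y_i\}$ for all $i$, and $B\leftarrow\prod_{i\in U}[-b_i,b_i]$.
> 2. $H\leftarrow\{z\in\mathbb R^U:\sum_{i\in U}(\delta_iz_i/b_i)M_{\cdot i}=0\}$ and $\nu\leftarrow\dim H$.
> 3. Draw $\xi\sim\mathcal N(0,\sigma^2I_U)$ with $\sigma=2\|b\|_2/\sqrt\nu$, and set $z\leftarrow\Pi_{B\cap H}(\xi)$.
> 4. Output $y'$, where $y_i'=y_i+\delta_iz_i/b_i$ on $U$ and $y_i'=y_i$ elsewhere.

The number $\nu=\nu(y)\ge|U|-m$ does not depend on $b$, and we use the step only when $\nu\ge1$. Clearly $y'\in[0,1]^n$ and $My'=My$. The map $\xi\mapsto z$ is odd and 1-Lipschitz. In particular, $\mathbb Ey'=y$.

### 2.1 One Rounding Step

For $T\subseteq U$, let $H(T)$ be the subspace of vectors in $H$ that vanish on $T$. The following is the degrees-of-freedom formula for convex projections (cf. Meyer & Woodroofe, 2000).

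**Proposition 1.** *Let $H$ be any subspace of $\mathbb R^U$, $N$ a standard Gaussian vector, and $\tau>0$. Put $z=\Pi_{B\cap H}(\tau N)$ and $T=\{i:|z_i|=b_i\}$. Then $\mathbb E\langle N,z\rangle=\tau\,\mathbb E\dim H(T)$.*

Appendix 4.1 gives the proof.

**Lemma 1.** *(Progress) For any widths, $\mathbb E\nu(y')\le\frac34\nu$.*

*Proof.* Since $z\in H$ and $\|z\|\le\|b\|$, we have $\mathbb E\langle N,z\rangle\le\|b\|\,\mathbb E\|\Pi_HN\|\le\|b\|\sqrt\nu$. Proposition 1 with $\tau=\sigma$ gives $\mathbb E\dim H(T)\le\nu/2$.

Let $T^+$ and $T^-$ be the sets of coordinates made integral by $z$ and by $-z$. Their union is $T$, so

$$\dim H(T^+)+\dim H(T^-)\le\nu+\dim H(T).$$

By symmetry, both terms on the left have the distribution of $\nu(y')$. Take expectations. □

**Lemma 2.** *(Few equations) Let $W=\sum_ic_i\delta_i$. There are widths such that every $c$-Lipschitz $\Phi$ satisfies*

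$$|\mathbb E\phi(y')-\phi(y)|\le2W\sqrt{2m/\nu}.$$

*Proof.* If $W=0$, then $c$ vanishes on $U$ and any widths work. Otherwise take $b_i^2=c_i\delta_i+W/|U|$, so that $\sigma=2\sqrt{2W/\nu}$. Let $z^0=\Pi_B(\xi)$. We first prove

$$\mathbb E\|z-z^0\|^2\le m\sigma^2.\tag{2}$$

For $C\in\{B,B\cap H\}$, define $\psi_C(\xi)=\max_{u\in C}(\langle\xi,u\rangle-\|u\|^2/2)$. Then $\psi_C(0)=0$ and $\nabla\psi_C=\Pi_C$. Let $T_C$ be the set of coordinates where $\Pi_C(\tau N)$ equals $\pm b_i$. Since $H$ has codimension at most $m$, Proposition 1 gives

$$\frac{d}{d\tau}\mathbb E[\psi_B(\tau N)-\psi_{B\cap H}(\tau N)]\le\tau\big(m+\mathbb E|T_{B\cap H}|-\mathbb E|T_B|\big).$$

Each coordinate of $\Pi_{B\cap H}$ is odd and 1-Lipschitz, so it has median zero. Gaussian isoperimetry therefore yields

$$\Pr[\Pi_{B\cap H}(\tau N)_i\ge b_i]\le\Pr[\tau N_i\ge b_i].$$

By symmetry, $\mathbb E|T_{B\cap H}|\le\mathbb E|T_B|$. Integrating over $\tau\in[0,\sigma]$ gives $\mathbb E[\psi_B(\xi)-\psi_{B\cap H}(\xi)]\le m\sigma^2/2$. The objective defining $\psi_B$ is 1-strongly concave, its maximizer is $z^0$, and $z\in B$. Hence $\psi_B(\xi)-\psi_{B\cap H}(\xi)\ge\|z-z^0\|^2/2$, which proves Eq. (2).

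Let $y^0$ be the output of Step 4 with $z^0$ in place of $z$. Its coordinates are independent with means $y_i$, so $\mathbb E\phi(y^0)=\phi(y)$. By Cauchy–Schwarz,

$$|\phi(y')-\phi(y^0)|\le\sum_{i\in U}\frac{c_i\delta_i}{b_i}|z_i-z_i^0|\le\sqrt W\,\|z-z^0\|.$$

Now apply Eq. (2). □

The next bound does not depend on the number of equations. Its proof combines the sequential coupling of Marton (1986) with a change of measure, as used by Russo & Zou (2016) to control adaptive bias.

**Lemma 3.** *(Small mass) Let $P_j=\sum_{i\le j}\delta_i$, and take $b_i^2=\delta_i/\sqrt{P_i}$. For every $c$-Lipschitz $\Phi$ and $\theta\in(0,1]$,*

$$|\mathbb E\phi(\theta y')-\phi(\theta y)|\le6\,\theta^{3/2}\sum_{j=1}^n(c_j-c_{j+1})\frac{P_n^{1/4}P_j^{5/4}}{\sqrt\nu}.\tag{3}$$

*Proof.* Given $y'$, let $R$ contain each $i$ independently with probability $\theta y_i'$. Put $\Delta_i=y_i'-y_i$ and $r_i=\mathbb E[\Delta_i\mid R\cap[i-1]]$. Conditional on $R\cap[i-1]$, the element $i$ belongs to $R$ with probability $\theta(y_i+r_i)$.

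Let $R^0$ be an independent-coordinate sample from $\theta y$. Generate $R$ and $R^0$ element by element, using a common uniform variable for each element. They disagree at $i$ with probability $\theta\,\mathbb E|r_i|$. The left side of Eq. (3) is therefore at most

$$\theta\sum_ic_i\mathbb E|r_i|=\theta\sum_j(c_j-c_{j+1})\sum_{i\le j}\mathbb E|r_i|.\tag{4}$$

Fix $j$. The inner sum equals $\mathbb EX$, where $X=\sum_{i\le j}\operatorname{sign}(r_i)\Delta_i$ is a function of the pair $(\xi,R\cap[j])$. Let $\mathbb Q$ be the product of the laws of $\xi$ and $R^0\cap[j]$. Bounding each Bernoulli relative entropy by its $\chi^2$ divergence, the relative entropy of the pair's law with respect to $\mathbb Q$ is at most

$$\sum_{i\le j,\,i\in U}\frac{\theta^2\delta_i^2}{\theta y_i(1-\theta y_i)}\le\theta\sum_{i\le j}\frac{\delta_i}{1-\delta_i}\le2\theta P_j.$$

For fixed signs, $X$ is an odd function of $\xi$. Its squared Lipschitz constant is at most $\sum_{i\le j,\,i\in U}\delta_i^2/b_i^2\le P_j^{3/2}$. Gaussian concentration gives $\log\mathbb E_{\mathbb Q}e^{tX}\le t^2\sigma^2P_j^{3/2}/2$. By the variational formula for relative entropy,

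$$t\,\mathbb EX\le2\theta P_j+t^2\sigma^2P_j^{3/2}/2\qquad\text{for all }t>0.$$

Optimizing $t$ gives $\mathbb EX\le2\sigma\sqrt\theta\,P_j^{5/4}$.

Finally, $\delta_i/\sqrt{P_i}\le2(\sqrt{P_i}-\sqrt{P_{i-1}})$, so $\|b\|^2\le2\sqrt{P_n}$ and $\sigma\le2\sqrt2P_n^{1/4}/\sqrt\nu$. Substitute into Eq. (4) and use $4\sqrt2<6$. □

### 2.2 Pool Size Analysis

**Theorem 1.** *(Sparse rounding) Let $x\in[0,1]^n$ have integer sum $k\ge1$. Let $M$ be an $m\times n$ matrix containing the all-ones row, and let $c\in\mathbb R_+^n$. Each of the following is achieved by a random $y\in[0,1]^n$ with $\mathbb Ey=x$ and, almost surely, $My=Mx$.*

*(i) Given an integer $h\ge1$, the vector $y$ has at most $m+h$ fractional coordinates, and every $c$-Lipschitz $\Phi$ satisfies*

$$|\mathbb E\phi(y)-\phi(x)|\le72\sqrt{\min\{k,m\}/h}\;\langle c,x\rangle.$$

*(ii) The vector $y$ has at most $k+m-1$ nonzero coordinates, and every $c$-Lipschitz $\Phi$ and $\theta\in(0,1]$ satisfy*

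$$|\mathbb E\phi(\theta y)-\phi(\theta x)|\le120\,\theta^{3/2}\langle c,x\rangle.$$

*Proof.* We iterate Algorithm 1 from $x$, with stopping rules that ensure $\nu\ge1$ at every executed step. By Lemma 1, the process stops after $O(\log(2n))$ steps in expectation. The iterates form a bounded martingale, so $\mathbb Ey=x$. The total error is at most the expected sum of the conditional one-step errors.

(i) Append the row $c$ to $M$, and iterate while $\nu\ge h$. At the end, $|U|\le(m+1)+(h-1)$. Throughout, $W\le\langle c,y\rangle=\langle c,x\rangle$ and $P_n\le k$.

If $m\le k$, use Lemma 2 with $m+1\le2m$ rows. Otherwise use Lemma 3 with $\theta=1$, noting that $P_n^{1/4}P_j^{5/4}\le\sqrt k\,P_j$ and $\sum_j(c_j-c_{j+1})P_j=W$. In both cases a step has error at most

$$6\sqrt{\min\{k,m\}}\;\langle c,x\rangle\,\nu^{-1/2}.$$

Define $\Gamma(\nu)=\nu h^{-3/2}$ for $\nu\le h$, and $\Gamma(\nu)=3h^{-1/2}-2\nu^{-1/2}$ for $\nu\ge h$. This function is increasing and concave, with values in $[0,3h^{-1/2}]$. By Lemma 1, a step decreases it in expectation by at least $\nu\Gamma'(\nu)/4=\nu^{-1/2}/4$. So the expected sum of $\nu^{-1/2}$ over all steps is at most $12/\sqrt h$, which proves (i).

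(ii) Use the original $M$ and the widths of Lemma 3. Iterate while $y$ has at least $k+m$ nonzero coordinates. Put $k'=\sum_{i\in U}y_i$. Exactly $k-k'$ coordinates equal one, so at an executed step $|U|\ge k'+m$. Hence $U\ne\emptyset$ and $\nu\ge k'\ge P_n>0$. With $Y_j=\sum_{i\le j}y_i\ge P_j$, it follows that

$$P_n^{1/4}P_j^{5/4}\nu^{-1/2}\le\min\{\nu,\ Y_j^{5/4}\nu^{-1/4}\}.\tag{5}$$

Let $\gamma(r)=r$ for $r\le1$, and $\gamma(r)=5-4r^{-1/4}$ for $r\ge1$. Define $\Lambda(Y,\nu)=Y\gamma(\nu/Y)$, with $\Lambda(0,\nu)=0$. As the perspective of a concave function, $\Lambda$ is jointly concave. It is nondecreasing in $\nu$ and satisfies

$$0\le\Lambda\le5Y,\qquad\nu\,\partial_\nu\Lambda=\min\{\nu,\ Y^{5/4}\nu^{-1/4}\}.$$

A step preserves the mean of $Y_j$ and lowers the mean of $\nu$ by at least $\nu/4$. By concavity, it decreases $\Lambda(Y_j,\nu)$ in expectation by at least a quarter of the right side of Eq. (5). The expected sum of that right side over all steps is thus at most $20\sum_{i\le j}x_i$. Substituting into Eq. (3) proves (ii). □

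**Remarks:** The rate in (i) cannot be improved in general. Let $m$ divide $h$. Take $m$ groups of size $\ell=8(1+h/m)$, set $x_i=1/2$, and fix the group sums. Let $\Phi(A)$ be the sum over groups of the distance between $A$'s count in the group and $\ell/2$, so that $c_i=1$. Khintchine's inequality gives $\phi(x)\ge\sqrt{m(m+h)}$. By Cauchy–Schwarz, any feasible $y$ with at most $m+h$ fractional coordinates has $\phi(y)\le\frac12\sqrt{m(m+h)}$. The error is at least $\frac18\sqrt{m/(m+h)}\,\langle c,x\rangle$.

The singleton values of $F$ can be too large for a direct use of Theorem 1. The next proposition replaces $F$ by a minorant with small Lipschitz weights. It is a truncated form of the correlation-gap inequality (Calinescu et al., 2011; Agrawal et al., 2010).

**Proposition 2.** *Let $p$ be a strategy with marginals $x$. There are $c\in\mathbb R_+^n$ and a $c$-Lipschitz $\Phi\le F$ such that $\langle c,x\rangle=D(p)$ and $\phi(\theta x)\ge(1-e^{-\theta})D(p)$ for all $\theta\in[0,1]$.*

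Appendix 4.2 gives the proof.

**Theorem 2.** *(Small pools) Let $\mu=\min\{k,d+1\}$. Then $\rho(k,d,k+d)\ge10^{-5}$ and $\rho(k,d,k(d+1))=1$. For all integers $h\ge1$ and $0\le t\le d$,*

$$1-\rho\big(k,d,(t+1)k+d+h\big)\le\Big(1-\frac t{d+1}\Big)\Big(\frac1e+72\sqrt{\frac\mu h}\Big).\tag{6}$$

*In each case, the bound is certified by a strategy on the pool whose expected loss is minimized at $w^*$.*

*Proof.* We first compress an arbitrary strategy $p$, with marginals $x$. Let $M$ have columns $(1,\nabla L_i(w^*))$, so $m=d+1$. Take $c$ and $\Phi$ from Proposition 2, and let $f$ be the multilinear extension of $F$.

Theorem 1(i) gives

$$\mathbb Ef(y)\ge\big(1-1/e-72\sqrt{\mu/h}\big)D(p).$$

If $y$ has a fractional coordinate, it has at most $k-1$ ones. So its support has size at most $k+d+h$.

Alternatively, Theorem 1(ii) gives a support of size at most $k+d$. With $\theta=180^{-2}$, monotonicity of $f$ yields

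$$\mathbb Ef(y)\ge\mathbb E\phi(\theta y)\ge(\theta-\theta^2/2-120\theta^{3/2})D(p)\ge10^{-5}D(p).$$

Let $\alpha$ be the coefficient of $D(p)$ in either case. Since $\mathbb Ey=x$, some outcome satisfies

$$\sum_iy_iL_i(w^*)+\lambda f(y)\ge\mathbb E_pL_A(w^*)+\alpha\lambda D(p).$$

For any $y\in[0,1]^n$ with sum $k$, swap rounding gives a random $k$-set with marginals $y$ and expected submodular value at least $f(y)$ (Chekuri et al., 2010). We obtain a strategy on the support of $y$. It has the same mean gradient at $w^*$ as $p$, and its payoff at $w^*$ is smaller by at most $(1-\alpha)\lambda D(p)$.

Now choose $p$ to be a vertex of least diversity among the optimal strategies. It suffices to check Definition 1 for this $p$. If a strategy $q$ on a pool $S$ has zero mean gradient at $w^*$, convexity gives

$$v(S)\ge\inf_w\mathbb E_q[L_A(w)+\lambda F(A)]=\mathbb E_q[L_A(w^*)+\lambda F(A)].\tag{7}$$

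Taking $q=p$ proves the claim for $k(d+1)$. Compressing $p$ by the second method proves the claim for $k+d$.

For Eq. (6), keep the $t$ sets with the largest values of $p(A)F(A)$, together with their probabilities. They use at most $tk$ samples. The remaining sets, if any, contribute at most $(1-t/(d+1))D(p)$ to the diversity. Compress their conditional distribution by the first method. The resulting mixture still has zero mean gradient, so Eq. (7) proves Eq. (6). □

**Remarks:** Adding the losses $L_i(w^*)$ as another row of $M$ preserves the expected hardness exactly. The compression then bounds diversity separately, with $d+1$ in place of $d$. It uses neither convexity nor optimality, so it also applies at any fixed $w$ to the empirical distribution of the sets chosen during a run of MCL.

If the losses are $\beta$-strongly convex, the objective restricted to the pool is $k\beta$-strongly convex and is at most $v(V)$ at $w^*$. Its minimizer $w_S$ therefore satisfies

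$$\|w_S-w^*\|^2\le\frac{2(v(V)-v(S))}{k\beta}.$$

For a pool of size $O(k+d)$, we can make $v(V)-v(S)\le v(V)/(e-1)$. This meets the bound that Zhou & Bilmes state for a $(1-1/e)$-approximate teacher using all of $V$.

### 2.3 One Pool for the Whole Schedule

A curriculum changes $\lambda$ and $k$ between stages. Write $v_{\lambda,k}$ for the corresponding value, and assume that each full problem attains its minimum.

**Theorem 3.** *(All stages) For $\varepsilon\in(0,1/2)$ and $K\le n$, there is one pool $S$ of size $O_\varepsilon(K+d\log(2K))$ such that*

$$v_{\lambda,k}(S)\ge(1-1/e-\varepsilon)\,v_{\lambda,k}(V)\qquad\text{for all }\lambda\ge0,\ 1\le k\le K.$$

*Proof.* Put $\eta=\varepsilon/3$. The value is nondecreasing in $S$, $\lambda$ and $k$. Since losses are nonnegative, $\lambda D(p)\le v(V)$. So Eq. (6) with $t=0$ gives ratio $1-1/e-\eta$ for any one pair $(\lambda,k)$, using $k+O(d/\eta^2)$ samples.

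Fix $k$, and let $a=v_{0,k}(V)$ and $b=\max_{|A|\le k}F(A)$. The function $\lambda\mapsto v_{\lambda,k}(V)$ is $b$-Lipschitz and lies between $a$ and $a+\lambda b$. If $b=0$, the pool for $\lambda=0$ suffices. Otherwise take a set attaining $b$, together with the pools for $\lambda_j=j\eta a/b$, $0\le j\le\lceil\eta^{-2}\rceil$. When $\lambda b\ge a/\eta$, that set loses a factor of at most $1+\eta$. For smaller $\lambda$, rounding down to the grid loses a factor of at most $1+\eta$.

Take the union over the sizes $k'=\lceil(1+\eta)^j\rceil\le K$. There are $O_\eta(\log(2K))$ of them, and their sum is $O_\eta(K)$. Every $k\le K$ has such a $k'$ with $k'\le k\le(1+\eta)k'$. A uniformly random $k'$-subset of a $k$-set keeps at least a fraction $k'/k$ of a normalized submodular function in expectation. Hence $v_{\lambda,k}(V)\le(1+\eta)v_{\lambda,k'}(V)$. The final ratio is at least $(1-1/e-\eta)/(1+\eta)^2\ge1-1/e-\varepsilon$. □

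## 3 HARD INSTANCES

Let $u_0,\dots,u_d\in\mathbb R^d$ be unit vectors forming a regular simplex centered at the origin. For a probability vector $\pi$, let $r(\pi)$ be its Euclidean distance from the uniform vector. Since $\langle u_i,u_j\rangle=-1/d$ for $i\ne j$,

$$\min_w\sum_j\pi_j\|w-u_j\|^2=1-\Big\|\sum_j\pi_ju_j\Big\|^2=1-(1+1/d)\,r(\pi)^2.\tag{8}$$

These quadratic losses force the teacher to spread its attention over $d+1$ blocks. For $F$ we use the product coverage function familiar from Feige (1998).

**Proposition 3.** *Every probability vector $a$ satisfies $\prod_j(1-a_j)\ge\frac1e\big(1-\sum_ja_j^2\big)$.*

Appendix 4.3 gives the proof.

**Theorem 4.** *(Lower bounds) If $s<k+d$, then $\rho(k,d,s)=-\infty$. If $k+d\le s\le k(d+1)$, then*

$$\rho(k,d,s)\le1-\frac1e+\frac{s}{e\,k(d+1)}.\tag{9}$$

*Proof.* For the first claim, take $\lambda=0$. Use $k-1$ samples with constant loss $2$, and $d+1$ samples with losses $\|w-u_j\|^2$. Then $v(V)=2k-1$, attained at $w=0$. Removing a constant sample lowers the objective at $0$ to at most $2k-2$. Removing the sample $u_j$ lowers the objective at $-u_j/d$ to $2k-1-d^{-2}$. So every proper pool has a strictly smaller value.

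For Eq. (9), let $V$ consist of blocks $V_0,\dots,V_d$ of size $k$. Put $a_j(A)=|A\cap V_j|/k$, and define

$$L_i(w)=\frac{\|w-u_j\|^2}{k}\quad(i\in V_j),\qquad F(A)=1-\prod_j(1-a_j(A)).$$

Let $Z$ contain one independent uniformly random element from each block. Then $F(A)=\Pr[A\cap Z\ne\emptyset]$, so $F$ is normalized, monotone and submodular. The point $w=0$ and the uniform strategy over blocks show that $v(V)=1+\lambda$. That strategy is optimal and has diversity $1$.

By monotonicity it suffices to consider pools with $|S|=s$. Let $q$ be an optimal strategy for the instance restricted to $S$. Put $\pi_j=\mathbb E_qa_j(A)$, $r=r(\pi)$, and $\zeta=s/(k(d+1))$. Since $a_j(A)\le a_j(S)\le1$,

$$\mathbb E_q\sum_ja_j(A)^2\le\sum_j\pi_ja_j(S)\le\zeta+r\sqrt{d+1}.\tag{10}$$

Combining Eq. (8), Proposition 3 and Eq. (10),

$$v(S)\le1-r^2+\lambda-\frac\lambda e\big(1-\zeta-r\sqrt{d+1}\big)\le v(V)-\frac{\lambda(1-\zeta)}e+\frac{\lambda^2(d+1)}{4e^2}.$$

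Divide the loss in value by $\lambda$ and let $\lambda\to0$. □

**Corollary 1.** *(The trade-off) Suppose that $\mu=\min\{k,d+1\}\to\infty$, $(s-k-d)/\mu\to\infty$, and $s\le k(d+1)$. Then*

$$\rho(k,d,s)=1-\frac1e+\frac{s}{e\,k(d+1)}+o(1).$$

*Proof.* The upper bound is Eq. (9). For the lower bound, apply Eq. (6) with

$$h=\min\{s-k-d,\lceil\mu^{3/2}\rceil\},\qquad t=\lfloor(s-k-d-h)/k\rfloor.$$

Then $\mu/h\to0$ and $0\le s-tk\le2k+d+h=o(k(d+1))$. □

**Remarks:** A cost of order $kd$ also occurs for the square-root feature regularizers used in the experiments of Zhou & Bilmes. In the construction above, take $F(A)=\mathbb E\sqrt{|A\cap Z|}$, which has one feature for each outcome of $Z$. Blocks still have diversity $1$, the maximum over $k$-sets. A Bernoulli and a Poisson variable with mean $a$ can be coupled at expected distance $2(e^{-a}-1+a)\le a^2$. Thus every $k$-set satisfies

$$F(A)\le\mathbb E\sqrt{\operatorname{Poisson}(1)}+\sum_ja_j(A)^2<0.774+\sum_ja_j(A)^2.$$

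By Eq. (10), the retained fraction as $\lambda\to0$ is at most $0.774+\zeta$.

Our pools are chosen by a teacher who knows the losses, and we do not claim that they can be found without inspecting other labels. The constant $10^{-5}$ has not been optimized. We leave open whether exactly $k+d$ samples always retain $1-1/e$.

## 4 APPENDIX

### 4.1 Proof of Proposition 1

Projection onto the polytope $B\cap H$ is Lipschitz and piecewise affine. Outside a null set, it agrees locally with projection onto the affine hull of the smallest face containing $z$. That face has direction space $H(T)$, so the divergence of the projection is $\dim H(T)$ almost everywhere. Gaussian integration by parts gives the identity. □

### 4.2 Proof of Proposition 2

For $A$ in the support of $p$ and $i\in A$, let

$$\kappa_{A,i}=F(A\cap[i])-F(A\cap[i-1])\ge0.$$

By submodularity, $\sum_{i\in A'}\kappa_{A,i}\le F(A')$ for all $A'\subseteq A$, with equality when $A'=A$. For a set $Q$ of pairs $(A,i)$, let $\bar Q$ be the set of its second coordinates. Define

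$$G(Q)=\min_{T\subseteq Q}\Big[F(\bar T)+\sum_{(A,i)\in Q\setminus T}\kappa_{A,i}\Big].$$

This is the reduction of the polymatroid rank function $T\mapsto F(\bar T)$ by a nonnegative vector, so it is normalized, monotone and submodular (Fujishige, 2005). Directly from the definition:

- $G(Q)\le F(\bar Q)$;
- the marginal gain of $(A,i)$ is at most $\kappa_{A,i}$;
- $G(\{A\}\times A)=F(A)$.

For each $i$ with $x_i>0$, independently draw a set $J_i\ni i$ with $\Pr[J_i=A]=p(A)/x_i$. Define

$$\Phi(R)=\mathbb E\,G(\{(J_i,i):i\in R,\ x_i>0\}),\qquad c_i=\mathbb E\kappa_{J_i,i},$$

with $c_i=0$ when $x_i=0$. Then $\Phi\le F$, $\Phi$ is $c$-Lipschitz, and $\langle c,x\rangle=\sum_Ap(A)\sum_{i\in A}\kappa_{A,i}=D(p)$.

Let $Q$ be the random set of pairs obtained when $R$ is sampled from $\theta x$, so that $\phi(\theta x)=\mathbb EG(Q)$. Let $Q^{-i}$ omit the pair with second coordinate $i$, if present. Writing $G(\cdot\mid\cdot)$ for marginal gains,

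$$\begin{aligned}\frac d{d\theta}\phi(\theta x)&=\sum_Ap(A)\sum_{i\in A}\mathbb E\,G\big((A,i)\mid Q^{-i}\big)\\&\ge\sum_Ap(A)\,\mathbb E\big[G(Q\cup(\{A\}\times A))-G(Q)\big]\\&\ge D(p)-\phi(\theta x).\end{aligned}$$

The first inequality uses submodularity and nonnegative marginal gains. The second uses monotonicity. Integrating from $\phi(0)=0$ proves the claim. □

### 4.3 Proof of Proposition 3

If some $a_j=1$, both sides vanish. Otherwise let $q=\sum_ja_j^2<1$. For every integer $l\ge1$, we have $\sum_ja_j^{2l+1}\le\sum_ja_j^{2l}\le q^l$. Hence

$$-\sum_j\log(1-a_j)=1+\sum_{l\ge1}\sum_j\Big(\frac{a_j^{2l}}{2l}+\frac{a_j^{2l+1}}{2l+1}\Big)\le1+\sum_{l\ge1}\frac{q^l}l=1-\log(1-q).$$

Exponentiating gives the result. □
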